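# The Throughput Cost of No-regret Spectrum Access against a Listening Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract**—One way to resist jamming without a pre-shared secret is to let the sender and the receiver each run a no-regret bandit algorithm. We show that the regret guarantee itself limits the throughput, and we determine the limit. In our model each party has $k$ radios and only private randomness. The jammer blocks $k_j$ of $n$ channels per timeslot, hears all transmissions afterwards, and is computationally unbounded. Let $h=n-k_j$, so that uniform random hopping delivers $U=k^2hT/n^2$ packets in $T$ timeslots. For $k\le n/2\le k_j$ and a regret bound $R$ between order $\sqrt T$ and $U$, the best throughput compatible with static regret $R$ is $\Theta((h-1)U/n+\sqrt{RU})$, with absolute constants. Learning thus costs a factor of order $n/(h-1)$, and with one free channel it forces the rate to zero. For swap regret, any fixed $k\le k_j<n$, and $R$ between order $\sqrt T$ and $T$, the best throughput is $\Theta(T(R/T)^{2^{-d}})$, where $d=\lceil h/(k_j-k+1)\rceil$. The impossibility results hold for all protocols in this model. The matching protocols use only acknowledgements, but need not be computationally efficient.

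**Index Terms**—Anti-jamming, multi-radio multi-channel, regret, swap regret, team games.

## 1 Introduction

Two secondary users who share no secret can communicate under jamming by uncoordinated frequency hopping (UFH) [2], in which both choose channels uniformly at random. UFH is safe but ignores feedback. Wang, Ren, Ning and Hu [1] proposed that each side run a non-stochastic bandit algorithm [3] instead. They bounded each side's regret against the best static strategy by $O(\sqrt T)$ and extended the design to compound strategies. With perfect sensing, the approximation ratio in their Theorem 4 amounts to delivering packets at the UFH rate. This suggests a natural goal for an improved protocol: low regret on both sides, together with at least the UFH throughput against every jammer.

For a single learner there is no conflict, since low regret already secures the payoff of any fixed baseline up to lower-order terms. Even constant regret to the baseline is possible, with full information [4] and, for fully mixed baselines, with bandit feedback [5]; see [6] for delayed feedback. Regret can conflict with constraints on a separate cost [7], but our two requirements concern the same reward. For teams, von Stengel and Koller [8] showed that a maxmin profile of independently randomizing players is part of an equilibrium. So no conflict is visible in the one-shot game either.

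The closest negative result we know is that of Bubeck, Li, Peres and Sellke [9, Proposition 1]. In a collision game without shared randomness, their adversary tests the players' mixed strategies against a threshold and forces linear *joint* regret. Our jammers also use threshold tests. However, *individual* regret and the UFH throughput are each attainable separately, and we prove that they cannot in general be attained together. Work on exploiting a learner, such as [10], finds that low swap regret protects the learner. For a sender and a receiver it has the opposite effect.

We consider a *listening* jammer, who hears past transmissions and has unlimited computation. He is stronger than the four jammers simulated in [1], although regret bounds for arbitrary reward sequences apply to him. With the notation of the abstract, our contributions are as follows.

- For $k\le n/2\le k_j$, static regret $R$ on both sides limits the throughput to $O((h-1)U/n+\sqrt{RU})$ (Theorem 1). With two channels and one radio per party, UFH delivers $T/4$ packets, while regret $O(\sqrt T)$ permits only $O(T^{3/4})$.
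- For equally many radios at both ends, and $R$ between order $\sqrt T$ and $U$, this bound is tight up to absolute constants (Theorem 3). The same law holds for compound strategies with $m$ switches, once $R$ is at least of order $\sqrt{mT\ln T}$.
- For swap regret, a jammer with as many radios as the users forces a vanishing rate on any fixed number of channels (Theorem 4). For equally many radios, and $R$ at least of order $\sqrt T$, we find the exact exponent (Theorem 5). With single radios and $R$ a sufficiently large multiple of $\sqrt T$, the optimal throughput has order $T^{1-2^{-n}}$.

## 2 Models and Assumptions

### 2.1 System Model and Assumptions

There are $n\ge2$ channels and $T$ timeslots. In timeslot $t$ the sender chooses a set $X_t$ of at most $k_s$ channels, and the receiver chooses a set $Y_t$ of at most $k_r$ channels. We write $k=\max\{k_s,k_r\}<n$. Simultaneously, the jammer blocks at most $k_j<n$ channels, leaving a free set $A_t$ of size at least $h=n-k_j$. Packets are delivered and acknowledged on $S_t=X_t\cap Y_t\cap A_t$.

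The *throughput* is $G=\mathbb E\sum_t|S_t|$. UFH guarantees throughput
$$U=k_sk_rhT/n^2 .$$

The parties have independent private random seeds. They may agree on any protocol in advance, and packets and acknowledgements (ACKs) may carry arbitrary finite messages. We count only channels left idle by the primary users. A radio tuned to a permanently occupied channel is treated as unused.

A *deviation* of the sender is a sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ of maps on its channel sets. Its gain in timeslot $t$ is
$$\rho^s_t(\sigma)=|\sigma_t(X_t)\cap Y_t\cap A_t|-|S_t|.$$
The receiver's gain $\rho_t^r(\sigma)$ is defined symmetrically.

**Definition 1:** A party's *regret* for a class $\Sigma$ of deviations is $\mathbb E\max_{\sigma\in\Sigma}\sum_t\rho_t(\sigma)$.

- For *$m$-switch regret*, each $\sigma_t$ is a constant map to a set that uses all the party's radios, and this set changes at most $m$ times. The case $m=0$ is *static regret*. These are the benchmarks of [1].
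- For *swap regret* [14], the same size-preserving map is used in every timeslot.

**Definition 2:** $G_m(R)$ is the supremum of the worst-case throughput over protocols in which both parties have $m$-switch regret at most $R$ against every jammer. $G_{\rm sw}(R)$ is defined in the same way for swap regret.

### 2.2 Threat Model and Assumptions

The jammer knows the protocol but not the seeds. After timeslot $t$ he knows the history $\mathcal H_t$, which consists of $A_{t'},X_{t'},S_{t'}$ and all transmitted messages for $t'\le t$. He does not observe where the receiver listens unsuccessfully. Our impossibility results allow both parties to see this whole history. Our protocols use only the sets $S_t$.

**Lemma 1:** Against a deterministic jammer, $X_t$ and $Y_t$ are independent given $\mathcal H_{t-1}$.

*Proof:* This is the rectangle property of communication protocols. Fix a history and read it in order. Given the preceding entries, the recorded sender set and packet contents constrain only the sender's seed. Given these and the free set, the recorded successes and ACK contents constrain only the receiver's seed. The seed pairs that produce the history therefore form a product set, and conditioning on it preserves independence. □

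When $t$ is understood, we write $x_f=\mathbb P(f\in X_t\mid\mathcal H_{t-1})$ and $y_f=\mathbb P(f\in Y_t\mid\mathcal H_{t-1})$. The conditional expected number of deliveries is then
$$\gamma_t=\sum_{f\in A_t}x_fy_f .$$

## 3 Vulnerability Analysis of No-regret Protocols

Consider two channels and one radio per party. The jammer blocks channel 1 when both parties are almost certain to use it, and blocks channel 2 otherwise. In the first case they rarely deliver a packet. In the second they do deliver, but they accumulate regret against channel 1. A regret bound therefore limits how many packets they can deliver. The following theorem makes this quantitative for $n$ channels.

**Theorem 1:** Fix a protocol and $R>0$. In each case below there is a deterministic jammer such that, if both static regrets against him are at most $R$, the stated bound holds.

(a) If $h=1$, then $G\le 2\sqrt{k_sk_rRT}/(n-k)$.

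(b) If $k\le n/2\le k_j$, then $G\le 96\,\dfrac{h-1}{n}\,U+12\sqrt{RU}$.

*Proof:* Fix $\lambda\in(0,1]$ and a set $D$ of $s$ channels, where $k\le s\le k_j$. Put
$$z_f=\tfrac12(x_f/k_s+y_f/k_r).$$
Then $\sum_fz_f\le1$ and $x_fy_f\le k_sk_rz_f^2$.

A uniformly random $k_s$-subset of $D$ would earn the sender $(k_s/s)\sum_{f\in A_t\cap D}y_f$ in timeslot $t$. Averaging this with the corresponding quantity for the receiver gives
$$\beta_t=\frac{k_sk_r}{s}\sum_{f\in A_t\cap D}z_f .$$
The two regret bounds imply $\mathbb E\sum_t\beta_t\le G+R$.

Call $f\in D$ *light* if $z_f\le(1-\lambda)/s$. If there are at least $h$ light channels, the jammer takes $A_t$ to be $h$ of them. Then $\gamma_t\le(1-\lambda)\beta_t$.

Otherwise $\sum_{f\in D}z_f\ge(1-\lambda)(1-(h-1)/s)$, so
$$\sum_{f\notin D}z_f\le\delta:=\lambda+\frac{h-1}{s}.$$
The jammer now takes $A_t$ to be the $h$ channels outside $D$ with the smallest $z_f$. These values sum to at most $h\delta/(n-s)$, and each is at most $\delta/(n-s-h+1)$. Thus, in both cases,
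$$\gamma_t\le(1-\lambda)\beta_t+\frac{k_sk_rh\,\delta^2}{(n-s)(n-s-h+1)} .$$
Summing over $t$ and taking expectations gives
$$\lambda G\le(1-\lambda)R+\frac{k_sk_rhT\,\delta^2}{(n-s)(n-s-h+1)}.\tag{1}$$

For (a), take $s=k$ and let $V=k_sk_rT/(n-k)^2$. Then (1) reads $G\le(1-\lambda)R/\lambda+\lambda V$. Choosing $\lambda=\min\{1,\sqrt{R/V}\}$ gives $G\le2\sqrt{RV}$.

For (b), let $\alpha=(h-1)/n$. A jammer who simply frees the $h$ channels with the smallest $z_f$ ensures
$$G\le\frac{k_sk_rhT}{n(n-h+1)}\le2U.\tag{2}$$
This proves (b) when $\alpha>1/4$ or $R>U$.

In the remaining case take $s=\lfloor n/2\rfloor$. Then $s\ge n/3$, $n-s\ge n/2$ and $n-s-h+1\ge n/4$. Choose $\lambda=\max\{3\alpha,\frac16\sqrt{R/U}\}\le 1$, so that $\delta\le2\lambda$. By (1),
$$G\le R/\lambda+32\lambda U\le96\alpha U+12\sqrt{RU}.\qquad\square$$

**Discussions.** By (2), UFH is within a factor of two of the best worst-case throughput when $k_j\ge n/2$. Any further loss in Theorem 1(b) is caused by the regret requirement. In particular, for $k\le n/2$ and $h-1<n/96$, no redesign with sublinear regret can extend the rate in [1, Theorem 4] to listening jammers. Part (a) applies to a band of any width, provided the primary users leave a fixed set of $k_j+1$ channels idle and $k\le k_j$.

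Against [1, Algorithm 1] with sensing in every timeslot, the attack is efficient. The weights of that algorithm depend only on past ACKs, so the jammer can compute $x_f$ and $y_f$ by running it himself.

A short shared key does not remove the obstruction, by an entropy argument in the style of [17]. Let the key $K$ have entropy $H$. Lemma 1 holds conditionally on $K$, so
$$\sum_tI(X_t;Y_t\mid\mathcal H_{t-1})\le\sum_tI(X_t;K\mid\mathcal H_{t-1})\le H.$$
By Pinsker's inequality, replacing each conditional joint law by the product of its marginals changes $G$ and each expected deviation gain by $O(k\sqrt{TH})$. Hence, for fixed $n$ and $R,H=o(T)$, Theorem 1(a) and Theorem 4 below still give $G=o(T)$.

## 4 Optimal Throughput under a Regret Constraint

### 4.1 Scheme Overview

In this section $k_s=k_r=k$. Both parties compute the same distribution $\pi$ on $k$-sets from the ACKs, and they sample from it independently. They keep one weight for each deviation and one for a throughput target. This is Blackwell approachability [11] implemented by an online learner [12], for which we use the Prod update [13]. The new ingredient is the choice of $\pi$, which must meet all the weighted requirements despite the independent sampling.

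Any $x\in[0,1]^n$ with sum $k$ is the marginal vector of a distribution $\pi_x$ on $k$-sets, by systematic sampling [16]. Place half-open intervals of lengths $x_f$ consecutively on $[0,k)$. Select those that contain one of $\tau,\tau+1,\dots,\tau+k-1$, where $\tau$ is uniform on $[0,1)$. The law $\pi_x$ is continuous in $x$.

### 4.2 Our Construction

Fix a finite class $\Sigma$ of deviations on $k$-sets, a regret allowance $r\in[0,k]$, and a target rate $v\in[0,k]$. In timeslot $t$, suppose that the target has weight $\lambda>0$ and the deviations have weights $w_\sigma>0$, with $\lambda+\sum_\sigma w_\sigma=1$. For $X\sim\pi$, define
$$x_f=\mathbb P(f\in X),\qquad x_f^\sigma=\mathbb P(f\in\sigma_t(X)),\qquad \psi_f=x_f-\sum_\sigma w_\sigma x_f^\sigma .$$
We call $\psi_f$ the *surplus* of channel $f$. We call $\pi$ *admissible* if
$$\sum_{f\in A}x_f\psi_f\ \ge\ \lambda v-(1-\lambda)r\qquad\text{whenever }|A|\ge h.\tag{3}$$

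> **Algorithm A** Spectrum access with a regret allowance and a throughput target.
>
> **Input:** $\Sigma,r,v,T$, and $L$ with $\ln(2|\Sigma|+1)\le L\le T$.
>
> **Initialization:** Set $\eta=\sqrt{L/T}/(4k)$, and set $W(i)=1$ for all $i\in\Sigma\cup\{0\}$.
>
> **For** $t=1,\dots,T$:
>
> 1. Normalize the weights $W$, obtaining $\lambda$ from $W(0)$ and $w_\sigma$ from $W(\sigma)$.
> 2. Choose an admissible $\pi$ by a fixed public rule, and privately sample a channel set from it.
> 3. Observe $S_t$ and compute
> $$\xi_t(0)=v-|S_t|,\qquad \xi_t(\sigma)=\sum_{f\in S_t}\frac{x_f^\sigma}{x_f}-|S_t|-r.$$
> 4. Multiply each $W(i)$ by $1+\eta\xi_t(i)$.

### 4.3 Theoretical Analysis

**Theorem 2:** Suppose that an admissible distribution exists for every timeslot and all positive weights. Then, against every jammer, Algorithm A gives both parties regret at most $rT+17k\sqrt{TL}$ for $\Sigma$, and
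$$G\ge vT-17k\sqrt{TL}.$$

*Proof:* Let $\mathbb E_t$ denote expectation given the entire past and $A_t$. A free channel $f$ lies in $S_t$ with conditional probability $x_f^2$. Since $\xi_t(i)\ge-2k$ and $\eta\le1/(4k)$, all weights stay positive. By (3),
$$\mathbb E_t\Big[\lambda\xi_t(0)+\sum_\sigma w_\sigma\xi_t(\sigma)\Big]=\lambda v-(1-\lambda)r-\sum_{f\in A_t}x_f\psi_f\le0 .$$
The total weight is therefore a supermartingale, and the final weights satisfy $\mathbb E\sum_iW_T(i)\le|\Sigma|+1$.

By Cauchy–Schwarz,
$$\mathbb E_t\Big(\sum_{f\in S_t}x_f^\sigma/x_f\Big)^2\le k\sum_f(x_f^\sigma)^2\le k^2 .$$
Since $0\le|S_t|+r\le2k$ and $|\xi_t(0)|\le k$, we get $\mathbb E_t\xi_t(i)^2\le5k^2$ for all $i$.

Now consider the $2|\Sigma|+1$ sequences
$$\zeta_t=\rho_t^s(\sigma)-r,\qquad \zeta_t=\rho_t^r(\sigma)-r,\qquad \zeta_t=v-|S_t|,$$
and associate with them the indices $i=\sigma$, $i=\sigma$ and $i=0$, respectively. Each satisfies $|\zeta_t|\le2k$ and $\mathbb E_t\zeta_t=\mathbb E_t\xi_t(i)$.

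For $|a|\le\frac12$ and $c\ge-\frac12$, the bounds $e^a\le1+a+a^2$ and $|e^a-1|\le2|a|$ give
$$\frac{e^a}{1+c}=e^a-ce^a+\frac{c^2e^a}{1+c}\le1+a-c+2a^2+5c^2 .$$
Apply this with $a=\eta\zeta_t$ and $c=\eta\xi_t(i)$. The conditional expectation of the right side is at most $1+33\eta^2k^2$. Hence
$$M_\zeta=\exp\Big(\eta\sum_t\zeta_t\Big)\Big/W_T(i)$$
has expectation at most $\exp(33\eta^2k^2T)$.

Finally, $\eta\max_\zeta\sum_t\zeta_t\le\ln\sum_\zeta M_\zeta+\ln\sum_iW_T(i)$. Jensen's inequality yields
$$\mathbb E\max_\zeta\sum_t\zeta_t\le 2L/\eta+33\eta k^2T\le17k\sqrt{TL},$$
which implies both regret bounds and the throughput bound. □

There are at most $n^{k(m+1)}T^m$ deviations with $m$ switches. For this class we may therefore use $L_m=(m+1)k\ln n+m\ln T+2$.

**Theorem 3:** Let $k_s=k_r=k\le n/2\le k_j$, $m\ge 0$, and $136k\sqrt{TL_m}\le R\le U$. Then
$$\frac18\ \le\ \frac{G_m(R)}{\max\{(h-1)U/n,\ \sqrt{RU}\}}\ \le\ 108 .$$

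*Proof:* The upper bound follows from Theorem 1(b), because $m$-switch regret is at least static regret. For the lower bound, set
$$u=\frac UT,\qquad r=\frac R{4T},\qquad j=\lfloor h/2\rfloor,\qquad\lambda_0=\sqrt{r/u}\le\frac12,\qquad v=\frac u2\max\{j/n,\lambda_0\}.$$

We construct an admissible distribution. All the maps $\sigma_t$ are constant, so $\sum_\sigma w_\sigma x_f^\sigma=(1-\lambda)p_f$, where $p\in[0,1]^n$ has sum $k$ and does not depend on $\pi$. The parties will *avoid* the set $B$ of the $j$ channels with the largest $p_f$.

Let $p(B)=\sum_{f\in B}p_f$, so that $kj/n\le p(B)\le j$. Since $j+k<n$,
$$c:=\frac{p(B)}{n-j-k+p(B)}\in[kj/n^2,\,1].$$
Set $x_f=0$ on $B$, and for $f\notin B$ set
$$x_f=(1-\lambda)\big(p_f+c(1-p_f)\big)+\frac{\lambda k}{n-j}.$$
This vector lies in $[0,1]^n$ and has sum $k$, so we can take $\pi=\pi_x$. For $f\notin B$,
$$\psi_f\ge\frac{\lambda k}{n},\qquad x_f\ge\frac kn\Big((1-\lambda)\frac jn+\lambda\Big)\ge\frac kn\max\{j/n,\lambda\}.$$
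Every $A$ with $|A|\ge h$ has at least $h/2$ channels outside $B$. Therefore
$$\sum_{f\in A}x_f\psi_f\ge\frac u2\,\lambda\max\{j/n,\lambda\}.$$
If $\lambda\ge\lambda_0$, this is at least $\lambda v$. If $\lambda<\lambda_0$, it falls short of $\lambda v$ by at most $u\lambda_0^2/2=r/2\le(1-\lambda)r$. So (3) holds.

The hypotheses give $L_m\le T$ and $17k\sqrt{TL_m}\le R/8\le\sqrt{RU}/8$. Since $j\ge(h-1)/2$, we also have $vT\ge\frac14\max\{(h-1)U/n,\sqrt{RU}\}$. Theorem 2 now gives regret at most $R$ and the claimed throughput. □

**Discussions.** Fix $n$ and let $T\to\infty$, with $R=o(T)$ in the range of Theorem 3. The best rate is then of order $(h-1)/n$ times the UFH rate. The protocol attains it by avoiding the channels that its own weights favor most. A channel that neither party uses offers no gain to a unilateral deviation, so it creates no regret. With $h=1$ the parties cannot afford to avoid any channel, since it may be the only free one.

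## 5 Swap Regret for Anti-jamming Spectrum Access

Section 5 of [1] strengthens the benchmark from static to compound strategies. Theorem 3 shows that this leaves the tradeoff unchanged. We now turn to swap regret, the standard strengthening associated with correlated equilibrium [14], [15].

If $k_s=k_r=k>k_j$, staying on the same $k$ channels gives zero swap regret and at least $k-k_j$ packets per timeslot. We therefore assume $k\le k_j<n$ and put
$$b=k_j-k+1,\qquad d=\lceil h/b\rceil .$$
Note that $d\ge1$ and $db\le h+b-1=n-k$.

### 5.1 The Jamming Strategy

**Theorem 4:** Let $k=\max\{k_s,k_r\}\le k_j<n$ and $0<R\le T$. For every protocol there is a deterministic jammer such that, if both swap regrets against him are at most $R$, then
$$G\le28n^6\,T\,(R/T)^{2^{-d}} .$$

*Proof:* Partition $h$ of the channels into blocks $B_1,\dots,B_d$ of size at most $b$. Let $B_{d+1}$ contain the other $k_j$ channels. With $\nu=R/T$, define
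$$a_i=\nu^{\,1-2^{1-i}}\quad(1\le i\le d+1),\qquad \delta_i=3n^2a_{i+1}/a_i\quad(1\le i\le d).$$
Then $1=a_1\ge\dots\ge a_{d+1}$ and $a_i\delta_i^2=9n^4\nu$. In the analysis of timeslot $t$, probabilities are conditional on $\mathcal H_{t-1}$.

Let $\sigma_{fg}$ replace channel $f$ by $g$ whenever $f$ is chosen and $g$ is not. By Lemma 1, the sender's expected gain from $\sigma_{fg}$ is
$$\mathbb P(f\in X_t,\ g\notin X_t)\,\big(y_g\mathbf 1[g\in A_t]-y_f\mathbf 1[f\in A_t]\big),\tag{4}$$
and the receiver's is symmetric. Let $\Lambda_t$ be the sum of these gains over both parties, all $i\le d$, all $f\in B_i$ and all $g$ in later blocks, each with weight $a_i$. There are at most $n^2$ terms, so $\mathbb E\sum_t\Lambda_t\le n^2R$.

The subtracted term in (4) is at most $x_fy_f\mathbf 1[f\in A_t]$. Let $\Gamma_t\ge0$ be the weighted sum of the other terms. Then
$$a_{d+1}\gamma_t-\Lambda_t\le3n\sum_{l=1}^{d+1}a_l\sum_{f\in B_l\cap A_t}x_fy_f-\Gamma_t.\tag{5}$$

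Call a block $B_l$ with $l\le d$ *active* if it contains a channel $f$ with $\max\{x_f,y_f\}>\delta_l$. The inactive blocks among $B_1,\dots,B_d$ contribute at most $3n\cdot n\cdot9n^4\nu=27n^6\nu$ in total to (5). If no block is active, the jammer blocks $B_{d+1}$.

Otherwise, let $B_i$ be the first active block. By symmetry, suppose that $x_f>\delta_i$ for some $f\in B_i$. The jammer blocks $B_i$, together with the $k-1$ channels $g$ in later blocks that have the largest $\mathbb P(g\in X_t\mid f\in X_t)$. This uses at most $b+k-1=k_j$ radios.

These conditional probabilities sum to at most $k-1$ over $g\ne f$. Hence each is at most $(k-1)/k$ for a free channel $g$ in a later block, and for such a channel
$$\mathbb P(f\in X_t,\ g\notin X_t)\ge\delta_i/k .$$
Consequently,
$$\Gamma_t\ge3n\,a_{i+1}\sum_{l>i}\ \sum_{g\in B_l\cap A_t}y_g .$$
This cancels the contribution to (5) of all blocks after $B_i$. Block $B_i$ is jammed, and the earlier blocks are inactive.

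In every case, then, the right side of (5) is at most $27n^6\nu$. Summing over $t$ gives $a_{d+1}G\le28n^6\nu T$. Since $a_{d+1}=\nu^{1-2^{-d}}$, the theorem follows. □

### 5.2 A Matching Construction

Let $k_s=k_r=k$, and let $\Sigma$ consist of all maps on $k$-sets. Fix the weights $\lambda$ and $w_\sigma$. The usual swap-regret algorithm plays a stationary distribution of the weighted deviations [14], [15]. We need instead a distribution that keeps $x_f\psi_f$ large on $k_j+1$ channels, so that the jammer cannot block them all.

Both $x_f$ and $\psi_f$ are linear in $\pi$. They satisfy
$$\sum_f\psi_f=\lambda k,\qquad \psi_f\le x_f,\qquad x_f=1\ \Rightarrow\ \psi_f\ge\lambda .$$
If $\pi$ uses only channels in a set $C$, then $\psi_f\le0$ outside $C$. Writing $\ell=-\sum_{f\notin C}\psi_f\ge0$, we obtain
$$\sum_{f\in C}\psi_f=\lambda k+\ell\le k.\tag{6}$$

**Lemma 2:** For every channel set $C$ with $|C|\ge k$, there are a distribution $\pi^C$ on $k$-subsets of $C$ and a set $F\subset C$ of size $k-1$ with the following properties, where $\Psi(C)=\sum_{f\in C}\psi_f(\pi^C)$:

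1. $\psi_f(\pi^C)\ge\lambda/n$ for $f\in C$;
2. $x_f(\pi^C)\ge1/n$ for $f\in F$;
3. $\psi_f(\pi^C)\ge\Psi(C)/n$ for $f\in C\setminus F$.

*Proof:* If $|C|=k$, use the point mass on $C$, and let $F$ omit a channel of largest surplus.

Suppose $|C|>k$. Let $Q=\{x\in[0,1]^C:\sum_fx_f=k\}$, and let $x_{(k)}$ denote the $k$-th largest coordinate of $x\in Q$. Evaluate $\psi$ and $\ell$ at $\pi_x$, and define, for $f\in C$,
$$\omega_f=\min\Big\{1,\ \frac{1-x_f}{\max\{1-x_{(k)},\,\lambda/n\}}\Big\},\qquad
V_f=\frac{\lambda k}{|C|}+\frac{\ell\,\omega_f}{\sum_{g\in C}\omega_g}-\psi_f .$$
Since $\omega_f\ge1-x_f$, we have $1\le\sum_g\omega_g\le n$. Thus $V$ is continuous on $Q$, and $\sum_fV_f=0$ by (6). Moreover, $V_f>0$ if $x_f=0$, and $V_f<0$ if $x_f=1$.

By Brouwer's theorem, some $x\in Q$ equals the Euclidean projection of $x+V(x)$ onto $Q$. At this point $\langle V(x),x'-x\rangle\le0$ for all $x'\in Q$. If $V(x)\neq0$, choose $f,g$ with $V_f>0>V_g$. Then $x_f<1$ and $x_g>0$, and moving a little mass from $g$ to $f$ contradicts the inequality. Hence $V(x)=0$.

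Take $\pi^C=\pi_x$. Then, for $f\in C$,
$$x_f\ge\psi_f\ge(\lambda k+\ell\omega_f)/n,\tag{7}$$
which proves property 1.

Let $F$ index the $k-1$ largest coordinates. The remaining coordinates sum to at least 1, so $x_{(k)}\ge1/n$. This proves property 2.

The deficits $1-x_f$ of the $k$ largest coordinates sum to the total of the other coordinates, which is at least $\lambda k/n$ by (7). So $1-x_{(k)}\ge\lambda/n$, and therefore $\omega_f=1$ on $C\setminus F$. Property 3 follows from (6) and (7). □

**Theorem 5:** Let $k_s=k_r=k\le k_j<n$, $N=\binom nk$ and $L=N\ln N+2$. If $1088n^5k\sqrt{TL}\le R\le T$, then
$$\frac1{64n^5}\ \le\ \frac{G_{\rm sw}(R)}{T\,(R/T)^{2^{-d}}}\ \le\ 28n^6 .$$

*Proof:* The upper bound is Theorem 4. For the lower bound, set
$$\epsilon=\frac{(R/T)^{2^{-d}}}{2n},\qquad r=\frac R{2T},\qquad v=\frac{\epsilon}{16n^4}.$$
Given the weights, fix one distribution $\pi^C$ from Lemma 2 for each $C$. Put $\mu=\lambda\epsilon$ and $\theta_i=\mu\,\epsilon^{-2^i}$ for $0\le i\le d$. This sequence is increasing, with $\theta_0=\lambda$ and $\theta_i^2/\theta_{i+1}=\mu$.

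*Case 1: $\theta_d\le k$.* Then $\mu\le k\epsilon^{2^d}$. Since $d\ge1$, this gives $\lambda\le k\epsilon\le1/2$ and
$$\lambda v\le\mu\le R/(4T)\le(1-\lambda)r .$$
The right side of (3) is thus nonpositive. The distribution from Lemma 2 for the full channel set has no negative surplus, so it is admissible.

*Case 2: $\theta_d>k$.* Let $i\le d$ be the largest index for which some $C$ with $|C|\ge n-ib$ has $\Psi(C)\ge\theta_i$. The full channel set qualifies for $i=0$, and (6) shows that $i<d$. Fix such a $C$ and its set $F$. Every $C'$ obtained by deleting at most $b$ channels from $C$ has size at least $n-db\ge k$. By maximality of $i$, it satisfies
$$\Psi(C')<\theta_{i+1}.\tag{8}$$

Let $C_0=C$. For $l=0,\dots,b$, choose $g_l\in C_l\setminus F$ with $x_{g_l}(\pi^{C_l})\ge1/n$, and set $C_{l+1}=C_l\setminus\{g_l\}$. Such a channel exists because the marginals sum to $k$ and $|F|=k-1$. Define
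$$\kappa=\frac{\theta_i}{4n^2\theta_{i+1}},\qquad \pi=(1-b\kappa)\pi^C+\kappa\sum_{l=1}^b\pi^{C_l}.$$
Note that $b\kappa\le1/2$.

By property 1, (6) and (8), every surplus of $\pi^{C_l}$ is at least $-\theta_{i+1}$. Property 3 for $\pi^C$ then gives, for $f\in C\setminus F$,
$$\psi_f(\pi)\ge\frac{\theta_i}{2n}-b\kappa\theta_{i+1}\ge\frac{\theta_i}{4n}.$$
Each of $g_0,\dots,g_b$ has marginal at least $\kappa/n$ under $\pi$. On these channels,
$$x_f\psi_f\ge\frac{\theta_i^2}{16n^4\theta_{i+1}}=\lambda v .$$

Each $f\in F$ belongs to every $C_l$. So $\psi_f(\pi)\ge\lambda/n$ and $x_f(\pi)\ge1/(2n)$, and again $x_f\psi_f\ge\lambda v$. Outside $C$ we have $x_f=0$.

Thus $x_f\psi_f\ge0$ on all channels, and $x_f\psi_f\ge\lambda v$ on $(b+1)+(k-1)=k_j+1$ of them. Every $A$ with $|A|\ge h$ contains one of these, so $\pi$ is admissible.

Finally, the hypotheses give $L\le T$ and
$$17k\sqrt{TL}\le\frac R{64n^5}\le\frac{vT}2 .$$
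By Theorem 2, both swap regrets are at most $R$ and $G\ge vT/2$, which is the claimed bound. □

**Discussions.** Theorem 4 uses only deviations that retune one radio, whereas Theorem 5 controls all maps on $k$-sets. The exponent is therefore the same for every class of deviations between these two. Theorems 4 and 5 describe the behavior for fixed $n$ and large $T$, and we have not optimized their dependence on $n$. Algorithm A keeps one weight per deviation and, in this section, computes fixed points, so we make no claim about its running time.

## 6 Conclusion

A single no-regret learner automatically secures its maxmin payoff. A sender and a receiver who randomize independently may have to choose between the two guarantees. For equally many radios, a listening jammer, and regret bounds from order $\sqrt T$ upward, we determined the tradeoff. For static and compound benchmarks it is tight up to absolute constants when $k\le n/2\le k_j$ and $R\le U$. For swap regret the exponent is exact for all $k\le k_j<n$. Protocols intended for such jammers need an explicit throughput requirement, since tightening their regret bounds can only lower the best throughput they can guarantee.
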